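\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Lower Bounds for Coordinate-Wise and Uncoupled Methods\\
on Minty Problems Beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

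\begin{document}
\maketitle

\begin{abstract}
The past extragradient method of \citet{source} solves Minty variational inequalities with preconditioned Lipschitz operators at a dimension-free rate. Without constraints, its coordinates share a single number per iteration, the norm of a sampled operator value. We show that the guarantee is unattainable when nothing is shared. Our lower bounds hold for unconstrained Minty problems with an exact oracle. They cover every randomized method that updates each block of variables from its own block of the operator, and hence every purely coordinate-wise method. With $L_0$, $L_1$ and the initial distance $D$ fixed at absolute constants, the residual can stay arbitrarily large for any given number of rounds, in a dimension polynomial in that number. For the smaller class of $(L_0,L_1)$-Lipschitz operators, bringing the residual below $L_0/L_1$ takes $\exp(\Omega(\sqrt{L_1D}))$ rounds, against $O(1+(L_1D)^2)$ with a shared norm. If in addition the operator is bounded by $ML_0/L_1$, and the dimension and $L_1D$ are at most $\log^3M$, the optimal worst-case number of rounds for coordinate-wise methods is $M^{1+o(1)}$.
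\end{abstract}

\section{Introduction}

Many equilibrium and learning problems ask for a zero $x^\star$ of an operator $F:\R^n\to\R^n$. A common structural assumption, weaker than monotonicity, is the Minty condition
\begin{equation}\label{eq:minty}
\ip{F(x)}{x-x^\star}\ge0\qquad\text{for all }x\in\R^n.
\end{equation}
If $F$ is also Lipschitz with a known constant, the extragradient method finds approximate zeros at a dimension-free rate. The method is \emph{uncoupled}: each coordinate of the iterate is computed from the same coordinate of past operator values. This is why the players of a game can run it independently.

Recent work replaces the Lipschitz constant by one that grows with $\|F\|$ \citep{vankov,choudhury}. \citet{source} assume only that $F/(L_0+L_1\|F\|)$ is $1$-Lipschitz. Their stochastic past extra preconditioned gradient method (SPEPG) makes the mean squared norm of this preconditioned operator $O(K^{-1/2})$ in $K$ iterations. The constant does not depend on the dimension or on how large $F$ becomes. SPEPG is not uncoupled, because every coordinate needs the norm of a whole sample. The authors name coordinate-wise preconditioning as an open direction.

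We ask whether any rule, however elaborate, can keep such a guarantee without sharing information between coordinates. Write $D$ for the initial distance to the solution. Our contributions, all for unconstrained problems satisfying \eqref{eq:minty}, are as follows.

\begin{itemize}
\item Under preconditioned Lipschitz continuity, uncoupled methods have no dimension-free guarantee at all. Already for $L_1D=230$ and an exact oracle, the residual can be kept arbitrarily large for $K$ rounds in dimension polynomial in $K$ (Theorem~\ref{thm:prec}).
\item Under the stronger $(L_0,L_1)$-Lipschitz condition a dimension-free guarantee exists (Proposition~\ref{prop:eg}), so the two conditions differ in complexity for these methods. However, $\exp(\Omega(\sqrt{L_1D}))$ rounds are necessary, even if the initial residual is $O(L_0/L_1)$. The bound remains superpolynomial if coordinate-wise regularity is imposed as well (Theorem~\ref{thm:gen} and Corollary~\ref{cor:main}).
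\item For operators bounded by $ML_0/L_1$, in a regime where the dimension and $L_1D$ are polylogarithmic in $M$, our lower bound is $M^{1-o(1)}$. A coordinate-wise method with a sign predictor matches this exponent, and it also applies to oracles with bounded variance (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Notation}
Norms are Euclidean unless marked otherwise, and $P$ is the projection onto the closed unit ball. We write $t_+=\max\{t,0\}$ and $\psi(t)=\min\{t_+,1\}$. The $i$th block of a vector is $x_i$ and its $a$th scalar coordinate is $[x]_a$. The pointwise Lipschitz constant is $\lip f(x)=\limsup_{y\to x}\|f(y)-f(x)\|/\|y-x\|$. It obeys the sum, product and chain rules as inequalities. If $\lip f\le L$ on a convex set, then $f$ is $L$-Lipschitz on that set.

\section{Related work}

\textbf{Generalized Lipschitz continuity.} The $(L_0,L_1)$ condition is due to \citet{zhang}. Extragradient methods under it were analyzed by \citet{vankov}, \citet{choudhury} and \citet{greenberg}, with stepsizes that use $\|F\|$. \citet{source} take the preconditioned condition from \citet{quan}. For monotone equations, \citet{rudomanov} determine the oracle complexity of unrestricted methods up to logarithms, with a term $(L_1D)^{6/5}$. Unrestricted methods also solve our instances in polynomially many calls, so our bounds have a different cause.

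\textbf{Coordinate-wise methods.} For minimization, \citet{crawshaw22} analyze a sign-type method under coordinate-wise generalized smoothness. The closest negative results we know concern particular algorithms. \citet{crawshaw25} prove lower bounds for variants of AdaGrad under generalized smoothness, and \citet{huang} show that inconsistent local stepsizes can prevent convergence in distributed minimax optimization. We know of no earlier lower bound that separates all coordinate-wise methods from normalized ones under generalized Lipschitz continuity.

\textbf{Uncoupled learning in games.} For Lipschitz variationally stable games, \citet{hsieh21,hsieh22} obtain guarantees with stepsizes that each player adapts from its own feedback. In general games, obstructions to uncoupled dynamics go back to \citet{hart03}. The quantitative bounds of \citet{hart10} and \citet{babichenko} rest on large communication complexity. That approach is unavailable here, since one shared number per round makes our problems easy.

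\textbf{Techniques.} We borrow three tools. Lemma~\ref{lem:path} is a variant of the path-following construction of \citet{hirsch}, whose Euclidean version is due to \citet{rubinstein}. We prove the variant we need and claim no novelty for it. Hiding a chain in a random orthonormal frame follows \citet{woodworth} and \citet{carmon}. Fractional moments of products of random factors appear in the theorem of \citet{kakutani}. The new ingredients are the two triangular operators built from these tools.

\section{Problem statement and algorithms}

\subsection{Problem statement}
Let $L_0,L_1>0$ and place the initial point at the origin. Replacing $F$ by $x\mapsto(L_1/L_0)F(x/L_1)$ reduces everything to $L_0=L_1=1$, which we assume from now on. The radius $R$ below then stands for $L_1D$, and operator values are measured in units of $L_0/L_1$.

We use three regularity conditions, each required for all $x,y\in\R^n$:
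\begin{align}
\|T(x)-T(y)\|&\le\|x-y\|,\qquad T\coloneqq F/(1+\|F\|),\tag{P}\label{eq:P}\\
\|F(x)-F(y)\|&\le\Big(1+\max_{z\in[x,y]}\|F(z)\|\Big)\|x-y\|,\tag{L}\label{eq:L}\\
\|T^{\rm c}(x)-T^{\rm c}(y)\|&\le\|x-y\|,\qquad [T^{\rm c}]_a\coloneqq[F]_a/(1+|[F]_a|).\tag{C}\label{eq:C}
\end{align}
These are preconditioned Lipschitz continuity, $(L_0,L_1)$-Lipschitz continuity, and the coordinate-wise analogue of the first. For continuous $F$, \eqref{eq:L} implies \eqref{eq:P} \citep[Proposition~A.3]{source}. The pointwise bound $\lip F\le1+\|F\|$ implies \eqref{eq:L}.

\begin{definition}
The class $\cF_n(R)$ consists of the continuous operators $F:\R^n\to\R^n$ that satisfy \eqref{eq:P} and have exactly one zero $x^\star$, which satisfies \eqref{eq:minty} and $\|x^\star\|\le R$.
\end{definition}

These operators meet all the assumptions of \citet{source}. With an exact oracle, no momentum, and stepsizes $1/4$ and $1/12$, their Theorem~4.5 gives, for the SPEPG iterates $z^k$,
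\begin{equation}\label{eq:spepg}
\frac1K\sum_{k=1}^K\|T(z^k)\|^2\le\frac{124\,(R^2+1)}{K}.
\end{equation}
Since $\|T\|<1/2$ is equivalent to $\|F\|<1$, SPEPG reaches $\|F\|<1$ in $O(1+R^2)$ iterations.

\subsection{Algorithms}
\begin{definition}\label{def:unc}
Fix a partition of the $n$ coordinates into blocks. An \emph{uncoupled method} produces points $x^0,x^1,\dots$ by
\[
x_i^k=\mathsf A_i^k\big(\zeta,F_i(x^0),\dots,F_i(x^{k-1})\big),
\]
where the maps $\mathsf A_i^k$ are measurable and $\zeta$ is a shared random seed, independent of $F$. The method is \emph{coordinate-wise} if all blocks have size one.
\end{definition}

Every evaluation point counts as a round, and so does the output. The maps may differ between blocks, use unlimited memory and computation, and depend on the horizon and on all parameters of the class. A coordinate-wise method is uncoupled for every partition. Examples are diagonal AdaGrad, Adam, sign methods and coordinate-wise clipping, with or without extrapolation.

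For the upper bound we allow a stochastic oracle with $\E G(x,\xi)=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\sigma^2$, and we use the iteration
\begin{equation}\label{eq:alg}
x^0=0,\qquad z^k=x^k-\gamma\sign(\hat g^k),\qquad x^{k+1}=x^k-\omega\,G(z^k,\xi^k).
\end{equation}
Here $\hat g^k$ is a coordinate-wise median of means of fresh samples at $x^k$, the sign is taken coordinate-wise, and $\xi^k$ is a fresh sample. As in \citet{hsieh20}, the two steps use different scales.

\section{Complexity analysis}

This section states the results, and the appendices contain the proofs. The lower bounds use an exact oracle, so they hold under every variance bound. Each gives one distribution of operators that is hard for all uncoupled methods. By averaging, each method then has a fixed operator on which the same bound holds.

\begin{theorem}\label{thm:prec}
Let $K\ge1$, $\eta\in(0,1)$ and $A\ge1$. There are a dimension $n=O(K^{15}/\eta^3)$, a partition, and a random operator $F\in\cF_n(230)$ such that every uncoupled method satisfies
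\[
\Pr\big\{\|F(x^k)\|\ge A\text{ for all }k<K\big\}\ge1-\eta.
\]
\end{theorem}

Thus the preconditioned residual in \eqref{eq:spepg} can be held arbitrarily close to its trivial upper bound $1$. In the construction, the blocks have geometrically increasing scales up to a hidden index $J$. Progress requires block $J$ to follow the direction it is shown, but that direction changes when many earlier blocks follow it. Only a few blocks can therefore succeed, and no block up to $J$ can tell whether it is the last one.

The size of $F(0)$ in this construction is very large and unknown to the method, which does not affect SPEPG. The next theorem shows that a small initial residual and stronger regularity still leave a superpolynomial gap.

\begin{theorem}\label{thm:gen}
For every $\theta\in(0,1)$ there is a constant $C$ with the following property. For every $M\ge3$ there are a dimension $n\le C\log^2M$, a partition, and a random operator $F\in\cF_n(C\log^2M)$ satisfying \eqref{eq:L}, $\sup\|F\|\le M$ and $\|F(0)\|\le C$, such that every uncoupled method satisfies
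\[
\Pr\Big\{\min_{k<K}\|F(x^k)\|<1\Big\}\le CKM^{-\theta}\qquad\text{for all }K\ge1.
\]
With the radius $C\log^2M$ replaced by $C\log^{9/2}M$, the operator can be chosen to satisfy \eqref{eq:C} as well.
\end{theorem}

The construction resembles a betting system. Block $i$ receives no information about its part $x_i^\star$ of the solution, so its contribution to \eqref{eq:minty} is at worst a nearly fair bet. The stake is $\|F_i\|$, and it is raised after the losses of earlier blocks. With high probability the bets end with a net gain. The Minty condition then holds at the visited points without guiding any block.

We now turn to upper bounds. The first shows that Theorem~\ref{thm:prec} cannot be extended to \eqref{eq:L}.

\begin{proposition}\label{prop:eg}
Let $F\in\cF_n(R)$ satisfy \eqref{eq:L}. With an exact oracle and stepsize $e^{-2R}/2$, the extragradient method started at $0$ reaches $\|F\|<1$ in $O(1+R^2e^{4R})$ rounds.
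\end{proposition}

The second shows that Theorem~\ref{thm:gen} fails for every $\theta>1$. We have not optimized its dependence on $n$ and $\varepsilon$.

\begin{theorem}\label{thm:upper}
Let $F\in\cF_n(R)$ with $\sup\|F\|\le M$ and $M\ge1$. Let the oracle be unbiased with variance at most $\sigma^2$, and let $\varepsilon\in(0,1]$. Set $\gamma=\varepsilon/(8n)$ and $\omega=\varepsilon^2/(64n(M+\sigma^2))$. With $O((1+n^2\sigma^2/\varepsilon^2)\log(2nM/\varepsilon))$ samples for each $\hat g^k$, or one if $\sigma=0$, the iteration \eqref{eq:alg} satisfies
\[
\E\min\{k:\|F(x^k)\|<\varepsilon\}\le\frac{8192\,n^2R^2(M+\sigma^2)}{\varepsilon^4}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Consider the least number of rounds in which a coordinate-wise method with an exact oracle can reach $\|F\|<1$ with probability at least $1/2$ on every $F\in\cF_n(R)$ satisfying \eqref{eq:L}.
\begin{enumerate}
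\item[(i)] For all large $R$ and some $n\le R$, this number is at least $\exp(c\sqrt R)$, where $c>0$ is absolute. If \eqref{eq:C} is also imposed, it is at least $\exp(cR^{2/9})$ for some $n\le R$.
\item[(ii)] If $R=\log^3M$ and $\sup\|F\|\le M$ is imposed, its maximum over $n\le\log^3M$ is $M^{1+o(1)}$ as $M\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
The lower bounds tolerate some communication. The proofs apply unchanged if block $i$ also sees the feedback of blocks $1,\dots,i-1$. Alternatively, suppose that an observer who knows $F$ broadcasts $b$ bits in total, at prescribed rounds. Guessing these bits from the seed shows that the success probability grows by a factor of at most $2^b$. Since $\eta$ in Theorem~\ref{thm:prec} is arbitrary, no fixed number of bits restores a dimension-free guarantee under \eqref{eq:P}.
\end{remark}

\section{Conclusion}
The guarantees of SPEPG do not extend to purely coordinate-wise or uncoupled methods. Under \eqref{eq:P} these methods have no dimension-free rate, and under \eqref{eq:L} their cost is superpolynomial in $L_1D$. A coordinate-wise preconditioner with comparable guarantees must be combined with some exchange of information.

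Two questions remain open. Under \eqref{eq:L}, our bounds leave a gap between $\exp(\Omega(\sqrt R))$ and $\exp(O(R))$. Also, our lower bounds concern the Minty class, and we prove nothing about its monotone subclass.

\appendix

\section{Analysis under preconditioned Lipschitz continuity}

Both lower bounds follow one plan. We define a triangular \emph{model operator} $F^0$ and a set of \emph{good} points. We then construct an admissible operator $F$ that equals $F^0$ at all good points. Finally we show that a method run on $F^0$ is likely to visit only good points. In that case its runs on $F$ and $F^0$ coincide, by induction on the round. A final dilation of the variable preserves Definition~\ref{def:unc}.

\subsection{Setup}
Set $N=2K$ and
\[
\beta=\frac1{8\sqrt N},\quad\mu=4\beta^3,\quad Q=1+16N,\quad
p=\Big\lceil\frac{10KN}{\mu^2\eta}\Big\rceil,\quad
d=K+\Big\lceil\frac{2KN(p+1)}{\mu^2\eta}\Big\rceil.
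\]
Then $\mu\le\beta\le1/8$, $2\mu\sqrt N=\beta^2$ and $1/(Q-1)=4\beta^2$. There are $p+1$ blocks of size $d$, so $n=O(K^{15}/\eta^3)$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal frame in $\R^d$. Let $J$ be uniform on $\{1,\dots,p\}$ and independent of the frame. The solution will be the unit vector
\[
x^\star=\Big(0,\dots,0,\ 8\beta\sum_{j=1}^Nv_j\Big).
\]

For $m\in[0,\infty)^N$, with the convention $m_0=1$, define
\[
c_j(m)=\min\{\psi(m_{j-1}),\psi(2-m_j)\},\qquad u(m)=P\Big(\sum_{j=1}^Nc_j(m)v_j\Big).
\]
The map $u$ is $2$-Lipschitz. If $m_N=0$, the first $j$ with $m_j<1$ has $c_j(m)=1$. In that case
\begin{equation}\label{eq:u}
u(m)=\sum_{j:\,m_j<2}\hat c_jv_j,\qquad\hat c_j\ge0,\qquad\sum_j\hat c_j^2=1.
\end{equation}

Write $y_i=P(x_i)$. For $i\le p$ and $1\le j\le N$, set
\[
a_{ij}=(\ip{v_j}{y_i}-\mu)_+,\qquad m^i_j=\Big(\sum_{l<i}a_{lj}^2\Big)^{1/2},\qquad Z_i=y_i-u(m^i).
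\]
For the last block, set
\[
m^{p+1}_j=\beta^{-1}(\ip{v_j}{y_{p+1}}-\beta)_+,\qquad
Z_{p+1}=\beta\big(4P(x_{p+1}-y_{p+1})-u(m^{p+1})\big).
\]
By Bessel's inequality, $m^i$ is $1$-Lipschitz in $x$ for $i\le p$, and $m^{p+1}$ is $\beta^{-1}$-Lipschitz. Both $P$ and $I-P$ are nonexpansive. Hence every $Z_i$ is $3$-Lipschitz and has norm at most $2$. Define
\[
U=2\big(Q^{1-J}Z_1,\ \dots,\ Q^{-1}Z_{J-1},\ Z_J,\ 0,\dots,0,\ Z_{p+1}\big),\qquad F^0=AQ^JU.
\]
The coefficients inside the parentheses have Euclidean norm at most $2$. Therefore $U$ is $12$-Lipschitz and $\|U\|\le8$.

Call a block $i\le p$ \emph{aligned} at $x$ if some $j$ has $m^i_j<2$ and $a_{ij}>\mu$. Call $x$ \emph{good} if $J$ is not aligned at $x$ and $|\ip{v_j}{y_i}|\le\mu$ for all $i\le p+1$ and $j>K$.

\subsection{Construction of the operator}
\begin{lemma}\label{lem:good}
At every good point, $\|U\|\ge1$, $\ip{U}{x-x^\star}\ge0$ and $\|x-x^\star\|\ge1/2$.
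\end{lemma}
\begin{proof}
All $m^i_N$ vanish, so \eqref{eq:u} applies to every block. Since $J$ is not aligned, $\ip{u(m^J)}{y_J}\le2\mu\sqrt N=\beta^2$. Hence $\|Z_J\|^2\ge1-2\beta^2\ge1/4$, which gives $\|U\|\ge1$.

Let $i\le J$. If $\|x_i\|\ge1$, then $\ip{Z_i}{x_i}\ge0$. Otherwise $\ip{Z_i}{x_i}=\|y_i\|^2-\ip{u(m^i)}{y_i}$. This is at least $-1/4$, and at least $-\beta^2$ when $i=J$. Consequently
\[
\sum_{i\le J}Q^{i-J}\ip{Z_i}{x_i}\ge-\beta^2-\frac1{4(Q-1)}=-2\beta^2.
\]

It remains to treat the last block. Put $t=\|x_{p+1}\|$ and $h=x_{p+1}-x^\star_{p+1}$. We show that $\ip{Z_{p+1}}h\ge2\beta^2$ and $\|h\|\ge1/2$.

If $t>2$, then $P(x_{p+1}-y_{p+1})=x_{p+1}/t$. Thus $\ip{Z_{p+1}}h\ge\beta(4(t-1)-(t+1))\ge\beta$, and $\|h\|\ge1$.

Let $t\le2$. The vector $P(x_{p+1}-y_{p+1})$ is a nonnegative multiple of $x_{p+1}$ and vanishes for $t\le1$, so its inner product with $h$ is nonnegative. Each $j$ with $m^{p+1}_j<2$ has $\ip{v_j}{y_{p+1}}<3\beta$, and hence $\ip{v_j}h\le6\beta-8\beta$. By \eqref{eq:u}, $\ip{Z_{p+1}}h\ge2\beta^2$. Finally, $|\ip{v_j}h|\ge8\beta-2\mu\ge6\beta$ for the $K$ indices $j>K$. Thus $\|h\|\ge6\beta\sqrt K>1/2$.
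\end{proof}

\begin{lemma}\label{lem:repair}
There is a continuous operator $F$ with unique zero $x^\star$ that satisfies \eqref{eq:minty}, equals $F^0$ at all good points, and for which $F/(1+\|F\|)$ is $230$-Lipschitz.
\end{lemma}
\begin{proof}
For $x\ne x^\star$, put $r=\|x-x^\star\|$, $\nu=(x-x^\star)/r$ and
\[
\widetilde U=U+2(-\ip U\nu)_+\,\nu+(1-\|U\|)_+\,\nu.
\]
The first correction preserves the norm and makes the component along $\nu$ nonnegative. Hence $\ip{\widetilde U}\nu\ge0$ and $\|\widetilde U\|^2\ge\|U\|^2+(1-\|U\|)_+^2\ge1/2$.

We have $\lip\nu\le1/r$. The total coefficient of $\nu$ is at most $17$, and its pointwise Lipschitz constant is at most $2(12+8/r)+12$. Thus $\lip\widetilde U\le48+33/r$. Define
\[
T=\min\{1,2r\}\,\frac{\widetilde U}{(AQ^J)^{-1}+\|\widetilde U\|},\qquad T(x^\star)=0,\qquad F=\frac T{1-\|T\|}.
\]
For $c>0$, the Jacobian of $v\mapsto v/(c+\|v\|)$ has norm at most $1/\|v\|$. Therefore $\lip T\le2+2(48+66)=230$ away from $x^\star$. At $x^\star$ the bound follows from $\|T\|\le2r$.

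Since $\|T\|<1$, the operator $F$ is continuous and $F/(1+\|F\|)=T$. Away from $x^\star$ it is a positive multiple of $\widetilde U$, so it is nonzero and satisfies \eqref{eq:minty}. At good points, Lemma~\ref{lem:good} gives $\widetilde U=U$ and $2r\ge1$, whence $F=AQ^JU$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prec}}
\begin{proof}
Fix the seed and run the method on $F^0$ for $K$ rounds. We first show that, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:chain}
|\ip{v_j}{y_i^k}|\le\mu\qquad\text{for all }k<K,\ i\le p+1,\ j>k.
\end{equation}
Fix $J$. Consider an auxiliary run in which round $k$ is answered by the formula for $F^0$, with $\ip{v_j}{y_i}$ replaced by $0$ for all $i$ and all $j>k$. Then $c_j=0$ for $j>k+1$, so this answer involves only $v_1,\dots,v_{k+1}$. The auxiliary point $x^k$ is therefore a function of $v_1,\dots,v_k$.

Given these vectors, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Hence $\E\ip{v_j}{y_i^k}^2\le1/(d-K)$. By Markov's inequality and a union bound, the auxiliary run violates \eqref{eq:chain} with probability at most $KN(p+1)/(\mu^2(d-K))\le\eta/2$. If it does not, the replacements change no answer, and the two runs coincide.

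Next we count aligned blocks at an arbitrary point. Fix $j$. Each $i$ with $a_{ij}>\mu$ adds more than $\mu^2$ to $(m^l_j)^2$ for all $i<l\le p$. So at most $1+4/\mu^2$ such indices $i$ have $m^i_j<2$. Summing over $j$, at most $5N/\mu^2$ blocks are aligned.

Now fix the frame. For $i\le J$, the feedback $F^0_i=2AQ^iZ_i$ depends only on $x_1,\dots,x_i$ and does not involve $J$. The first $J$ blocks therefore move exactly as they do in the run with $J$ replaced by $p$. Whether $J$ is aligned depends only on these blocks. In the run with index $p$, at most $5KN/\mu^2$ blocks are ever aligned, and this set does not depend on $J$. So $J$ is aligned in some round with probability at most $5KN/(\mu^2p)\le\eta/2$.

With probability at least $1-\eta$, all $K$ points are thus good. The run on the operator $F$ of Lemma~\ref{lem:repair} is then the same, and $\|F(x^k)\|\ge AQ^J\ge A$. The operator $x\mapsto F(x/230)$ belongs to $\cF_n(230)$.
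\end{proof}

\section{Analysis under \texorpdfstring{$(L_0,L_1)$}{(L0,L1)}-Lipschitz continuity}

\subsection{A field whose zeros are hard to find}
\begin{lemma}\label{lem:path}
There is an absolute constant $\Lambda_0\ge1$ such that, for every integer $N\ge2$, there are $d\le\Lambda_0\log N$ and a random map $B:\R^d\to\R^d$ with finitely many realizations and the following properties.
\begin{enumerate}
\item[(a)] $B$ is $\Lambda_0$-Lipschitz, $\|B(0)\|=1$, and $B(y)=P(400(y-\Phi(y)))$ for a map $\Phi$ with $\|\Phi\|\le1$.
\item[(b)] For every randomized algorithm that evaluates $B$ at up to $N$ adaptively chosen points, with probability at least $1-1/N$ all the values have norm $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The path.} By Hoeffding's inequality for random sign vectors, for some $d=O(\log N)$ there is a set $V\subset\R^d$ of $8N^3$ unit vectors whose pairwise inner products are at most $0.01$ in absolute value. Fix $V$, put $H=4N$, and draw $v_0,\dots,v_H$ from $V$ uniformly without replacement. Let
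\[
\pi(s)=\sum_{j=0}^H(1-|s-j|)_+v_j\qquad(0\le s\le H),
\]
extended by constants to $\R$. This path is $2$-Lipschitz. If $j$ is an integer nearest to $s\in[0,H]$, then $\ip{\pi(s)}{v_j}\ge0.49$. Moreover,
\begin{equation}\label{eq:bilip}
\|\pi(s)-\pi(s')\|\ge\tfrac13\min\{|s-s'|,1\}\qquad(s,s'\in[0,H]).
\end{equation}
Indeed, the difference involves at most four vertices. Its largest coefficient has absolute value at least $\frac12\min\{|s-s'|,1\}$, as one checks for $s,s'$ in the same, in adjacent, and in nonadjacent unit intervals. Taking the inner product with the corresponding vertex gives \eqref{eq:bilip}.

\emph{The field.} Let $\rho=\rho(y)$ be the distance from $y$ to the path, attained at $s_0\in[0,H]$. Let $I(y)=\{s\in[0,H]:\|y-\pi(s)\|\le0.1\}$. For $\rho<1/30$, define
\[
t(y)=\min_{s\in I(y)}\big(s+6\|y-\pi(s)\|\big).
\]
Let $s\in I(y)$ and $e=\|y-\pi(s)\|$. By \eqref{eq:bilip}, $|s-s_0|\le3(e+\rho)$, so $s+6e\ge s_0+3(e-\rho)$. Comparison with $s=s_0$ shows that
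\[
s_0\le t(y)\le s_0+6\rho
\]
and that every minimizer has $e\le3\rho<0.1$. A minimizer for one point is thus admissible for nearby points, and $t$ is locally $6$-Lipschitz. Set
\[
\Phi(y)=v_0+\psi(2-100\rho)\Big(\pi\big(t(y)+\max\{-2,\,2-400\rho\}\big)-v_0\Big)
\]
for $\rho<1/30$, and $\Phi(y)=v_0$ for $\rho>1/50$. The two definitions agree on the overlap. We have $\|\Phi\|\le1$ and $\lip\Phi\le200+2(6+400)$, so the map $B$ in (a) is Lipschitz with an absolute constant.

\emph{Its norm.} We claim that $I(y)\subseteq[0,H-1]$ implies $\|y-\Phi(y)\|\ge1/400$, that is, $\|B(y)\|=1$. There are three cases.
\begin{itemize}
\item If $\rho<1/400$, then $\Phi(y)=\pi(s)$ with $s_0+1\le s\le H$. By \eqref{eq:bilip}, $\|y-\Phi(y)\|\ge1/3-\rho$.
\item If $1/100<\rho<1/50$ and $t(y)>3$, let $j$ be an integer nearest to $s_0$. Then $j\ge t(y)-0.62$. The point $\Phi(y)$ lies on the segment $[v_0,\pi(t(y)-2)]$, so it is a convex combination of vertices other than $v_j$. Hence $\ip{y-\Phi(y)}{v_j}\ge0.49-0.02-0.01$.
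\item In all other cases $\rho\ge1/400$ and $\Phi(y)$ lies on the path, so $\|y-\Phi(y)\|\ge\rho$. For $1/100<\rho<1/50$ and $t(y)\le3$, this is because $\Phi(y)\in[v_0,v_1]$.
\end{itemize}
Since $\rho(0)\ge0.49$, the set $I(0)$ is empty. This completes (a).

\emph{Hardness.} Let the label of $y$ be the element of $V$ that maximizes $\ip y\cdot$, with ties broken by a fixed order on $V$. If $I(y)$ meets $[j,j+1]$, where $0\le j<H$, then the label is $v_j$ or $v_{j+1}$. Indeed, one of these has inner product at least $0.39$ with $y$, and every other element has at most $0.11$.

Let $h\le H-4$, and suppose that the label is none of $v_{h+1},\dots,v_H$. Then $I(y)\subseteq[0,h+1]$, so $\|B(y)\|=1$. Also $B(y)=B^{h+4}(y)$, where $B^l$ denotes the field built from the truncated path $v_0,\dots,v_l$.

Fix the algorithm's randomness and answer its $k$th query with $B^{4k}$, for $k=1,\dots,N$. The $k$th query is then a function of $v_0,\dots,v_{4(k-1)}$. Its label is a later vertex of the path with probability at most $H/(|V|-H)$. With probability at least $1-NH/(|V|-H)\ge1-1/N$, this never happens. All answers then agree with $B$ and have norm $1$.
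\end{proof}

\subsection{Setup}
From now on, implied constants depend only on $\theta$. For all real $t$,
\[
(1+t)_+^\theta\le1+\theta t-\tfrac12\theta(1-\theta)t^2+O(|t|^3).
\]
Let $\xi$ be standard normal. It follows that $\E(1+\lambda\xi)_+^\theta<1$ for some $\lambda\in(0,1)$. Since $s\mapsto s^\theta$ is subadditive, there is then $\kappa\in(0,1)$ with
\[
q\coloneqq\E\big(\kappa+(1+\lambda\xi)_+\big)^\theta<1.
\]
Put $p=\lceil3\log M/\log(1/q)\rceil$, and take $d$ and $B$ from Lemma~\ref{lem:path} with $N=p\lceil M\rceil$. There are $p$ blocks of size $d$, so $n=O(\log^2M)$. Besides Lemma~\ref{lem:path}(b), we use only the following facts, which hold with $\Lambda=\Lambda_0$:
\begin{equation}\label{eq:B}
B\text{ is }\Lambda\text{-Lipschitz},\qquad\|B\|\le1,\qquad\|B(0)\|=1,\qquad\ip{B(y)}y\ge-1.
\end{equation}
The last one holds because $\ip{B(y)}{y-\Phi(y)}\ge0$ and $\|\Phi\|\le1$.

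Let $g=(g_1,\dots,g_p)\sim\mathcal N(0,\lambda^2I_n)$ be independent of $B$, and set $x^\star=g/\kappa$. Define
\[
m_i(x)=\kappa+\big(1+\ip{B(x_i)}{g_i}\big)_+,\qquad w_1=1,\qquad w_{i+1}=w_im_i,\qquad F^0_i(x)=w_i(x)B(x_i).
\]
By \eqref{eq:B}, $\kappa\ip{B(x_i)}{x_i-x_i^\star}\ge-\kappa-\ip{B(x_i)}{g_i}\ge1-m_i$. Multiplying by $w_i$ and summing, we obtain at every point
\begin{equation}\label{eq:tel}
\kappa\ip{F^0(x)}{x-x^\star}\ge\sum_{i=1}^p(w_i-w_{i+1})=1-w_{p+1}(x).
\end{equation}
Put
\[
W=\Big(\sum_{i=1}^pw_i^2\Big)^{1/2}\ge1,\qquad b(x)=\min_{i\le p}\|B(x_i)\|.
\]
Call $x$ \emph{good} if $b=1$, $W\le M$ and $w_{p+1}\le1/(1+M)$. At a good point, $\|F^0\|=W\ge1$.

\subsection{The run on the model operator}
\begin{proposition}\label{prop:bet}
Run an uncoupled method on $F^0$ for $K\le M$ rounds. The probability that some $x^k$ with $k<K$ is not good is at most $3KM^{-\theta}/(1-q)$.
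\end{proposition}
\begin{proof}
Given $g$ and the seed, the run can be computed with $pK\le N$ evaluations of $B$. By Lemma~\ref{lem:path}(b), all the events $E_k=\{b(x^k)=1\}$ hold, except with probability at most $1/M$.

Now fix $B$ and the seed. The feedback $F_i^0(x)$ depends only on $x_1,\dots,x_i$ and $g_1,\dots,g_{i-1}$. By induction on $k$, the block $x_i^k$ is a function of $g_1,\dots,g_{i-1}$ alone. Given these vectors, $\ip{B(x_i^k)}{g_i}$ is centered normal with variance $\lambda^2\|B(x_i^k)\|^2$. Therefore
\[
\E\big[m_i(x^k)^\theta\,\mathbf 1\{\|B(x_i^k)\|=1\}\bigm|g_1,\dots,g_{i-1}\big]\le q.
\]
The variable inside this expectation is a function of $g_1,\dots,g_i$. Successive conditioning gives $\E[w_i(x^k)^\theta\mathbf 1_{E_k}]\le q^{i-1}$ for $i\le p+1$. Since $W^\theta\le\sum_{i\le p}w_i^\theta$ and $q^p\le M^{-3}$, Markov's inequality yields
\[
\Pr\{E_k,\ W(x^k)>M\}\le\frac{M^{-\theta}}{1-q},\qquad
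\Pr\Big\{E_k,\ w_{p+1}(x^k)>\frac1{1+M}\Big\}\le(1+M)^\theta q^p\le\frac1M.
\]
A union bound over $k<K$ completes the proof.
\end{proof}

\subsection{Construction of the operator}
We switch $F^0$ off before it can violate \eqref{eq:minty}. Let $U=F^0/W$, so that $b\le\|U\|\le1$, and define
\begin{equation}\label{eq:F}
\begin{aligned}
\widehat W&=\min\big\{W,\ (1/w_{p+1}-1)_+,\ (1+M)^{(2b-1)_+}-1\big\},\\
F(x)&=\widehat W\,U+(1-\widehat W)_+\,P(x-x^\star).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:reg}
Suppose that $\|g\|\le2\sqrt n$, and put $\ell=2\Lambda(\sqrt n/\kappa+\log(1+M))$.
\begin{enumerate}
\item[(a)] The operator $F$ equals $F^0$ at good points, has the unique zero $x^\star$, and satisfies \eqref{eq:minty} and $\|F\|\le\min\{W,M\}$.
\item[(b)] $\lip F\le12\ell(1+\|F\|)$.
\item[(c)] If $\lip[B]_a\le\Lambda(1/M+|[B]_a|)$ for every coordinate of $B$, then $\lip[F]_a\le9\ell(1+|[F]_a|)$ for every coordinate of $F$.
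\end{enumerate}
\end{proposition}
\begin{proof}
(a) At good points $\widehat W=W\ge1$, so $F=F^0$. Everywhere, $\|F\|\le\max\{1,\widehat W\}\le\min\{W,M\}$. If $\widehat W(x)>0$, then $w_{p+1}(x)<1$, and \eqref{eq:tel} gives $\ip{F(x)}{x-x^\star}>0$. In particular $\widehat W(x^\star)=0$. If $\widehat W(x)=0$, then $F(x)=P(x-x^\star)$. This proves (a).

(b) Since $m_j\ge\kappa$, the Cauchy--Schwarz inequality gives
\[
|\log w_i(x)-\log w_i(y)|\le\frac\Lambda\kappa\sum_{j<i}\|g_j\|\,\|x_j-y_j\|\le\ell\|x-y\|.
\]
Hence $\log W$ is $\ell$-Lipschitz. As $b$ is $\Lambda$-Lipschitz, the function
\[
\log(1+\widehat W)=\min\big\{\log(1+W),\ (-\log w_{p+1})_+,\ (2b-1)_+\log(1+M)\big\}
\]
is $\ell$-Lipschitz too. Thus $\lip\widehat W\le\ell(1+\widehat W)$. The second term of $F$ therefore has norm at most $1$ and Lipschitz constant at most $2\ell+1\le3\ell$.

The numbers $w_i/W$, $i\le p$, form a unit vector, and their logarithms are $2\ell$-Lipschitz. So $\lip U\le2\ell+\Lambda\le3\ell$, and
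\[
\lip F\le\ell(1+\widehat W)+3\ell\widehat W+3\ell=4\ell(1+\widehat W).
\]
Where $\widehat W>0$ we have $\|U\|\ge b>1/2$. Hence $\widehat W\le2\|\widehat WU\|\le2(\|F\|+1)$, which proves (b).

(c) The hypothesis gives $\lip[U]_a\le3\ell|[U]_a|+\ell/M$. Since $\widehat W\le M$,
\[
\lip[F]_a\le\ell(1+\widehat W)|[U]_a|+3\ell\widehat W|[U]_a|+\ell+3\ell\le5\ell+4\ell\widehat W|[U]_a|.
\]
The claim follows from $\widehat W|[U]_a|\le|[F]_a|+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
We have $\E\|g\|^2\le n$. Since $\|B(0)\|=1$, we also have $\E W(0)^\theta\le1/(1-q)$. By Markov's inequality, the event
\[
\|g\|\le2\sqrt n,\qquad W(0)^\theta\le4/(1-q)
\]
has probability at least $1/2$. Condition on it, and consider $x\mapsto F(x/(12\ell))$ with $F$ from \eqref{eq:F}. By Proposition~\ref{prop:reg}, this operator satisfies \eqref{eq:minty} and \eqref{eq:L}, and hence \eqref{eq:P}. It is bounded by $M$ and has norm $O(1)$ at the origin. Its unique zero has norm at most $24\ell\sqrt n/\kappa=O(\log^2M)$.

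The conditioning at most doubles the probability in Proposition~\ref{prop:bet}. For $K\le M$, the probability of reaching $\|F\|<1$ is therefore at most $6KM^{-\theta}/(1-q)$. For $K>M$ this bound is trivial.

To obtain \eqref{eq:C} as well, let $\beta=\sqrt d\,\arsinh M$ and replace $B$ by
\[
\widetilde B=\frac{\sinh(\beta B)}S,\qquad S=\max\{M,\|\sinh(\beta B)\|\},
\]
where $\sinh$ acts coordinate-wise. If $\|B(y)\|=1$, some coordinate of $B(y)$ has absolute value at least $1/\sqrt d$, so $\|\widetilde B(y)\|=1$. Each value of $\widetilde B$ is computed from one value of $B$. Thus Lemma~\ref{lem:path}(b) holds for $\widetilde B$, and $\|\widetilde B(0)\|=1$. The coordinates of $\widetilde B(y)$ have the signs of those of $y-\Phi(y)$, so $\ip{\widetilde B(y)}y\ge-1$.

From $\cosh\le1+|\sinh|$ we get
\[
\lip\sinh(\beta[B]_a)\le\beta\Lambda_0\big(1+|\sinh(\beta[B]_a)|\big),\qquad
\lip S\le\lip\sinh(\beta B)\le2\beta\Lambda_0S.
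\]
By the quotient rule, $\widetilde B$ satisfies \eqref{eq:B} and the hypothesis of Proposition~\ref{prop:reg}(c) with $\Lambda=4\beta\Lambda_0=O(\log^{3/2}M)$. Every coordinate of $T^{\rm c}$ is then $9\ell$-Lipschitz. Consequently $x\mapsto F(x/(12\ell\sqrt n))$ satisfies both \eqref{eq:L} and \eqref{eq:C}. Its zero has norm at most $24\ell n/\kappa=O(\log^{9/2}M)$, and the probability bound is unchanged.
\end{proof}

\section{Upper bounds}

\subsection{Proof of Proposition~\ref{prop:eg}}
\begin{proof}
By \eqref{eq:L} and Gr\"onwall's inequality, $1+\|F(x)\|\le e^{\|x-x^\star\|}$. So $F$ is $e^{2R}$-Lipschitz on the ball of radius $2R$ around $x^\star$. Let $\gamma=e^{-2R}/2$ and $\|x-x^\star\|\le R$. The predictor $z=x-\gamma F(x)$ lies in that ball, and $\|F(z)-F(x)\|\le\|F(x)\|/2$. For $x^+=x-\gamma F(z)$, inequality \eqref{eq:minty} at $z$ gives
\[
\|x^+-x^\star\|^2-\|x-x^\star\|^2\le\gamma^2\big(\|F(z)-F(x)\|^2-\|F(x)\|^2\big)\le-\tfrac34\gamma^2\|F(x)\|^2.
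\]
The iterates thus stay within distance $R$ of $x^\star$, and at most $4R^2/(3\gamma^2)$ of them have $\|F\|\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $\alpha=\gamma\varepsilon/8=\varepsilon^2/(64n)$, so that $\omega=\alpha/(M+\sigma^2)$. If $\sigma>0$, let $\hat g^k$ be the coordinate-wise median of $\lceil8\log(4nM/\alpha)\rceil$ means, each of $\lceil64n^2\sigma^2/\varepsilon^2\rceil$ samples. By the inequalities of Chebyshev and Hoeffding,
\begin{equation}\label{eq:acc}
\|\hat g^k-F(x^k)\|_\infty\le\varepsilon/(4n)
\end{equation}
fails with conditional probability at most $\alpha/(4M)$. If $\sigma=0$, one sample is exact.

Suppose that $\|F(x^k)\|\ge\varepsilon$, and write $s=\sign(\hat g^k)$. Let $\Delta$ be the expected increment of $\|x^k-x^\star\|^2$, given the past and $\hat g^k$. By \eqref{eq:minty} at $z^k$ and the bound $\|F\|^2+\sigma^2\le(M+\sigma^2)(1+\|F\|)$,
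\begin{align*}
\Delta&\le-2\omega\gamma\ip{F(z^k)}s+\omega^2\big(\|F(z^k)\|^2+\sigma^2\big)\\
&\le\omega\big(1+\|F(z^k)\|\big)\big(\alpha-2\gamma\ip{T(z^k)}s\big).
\end{align*}
In all cases, $\Delta\le\omega(1+M)(\alpha+2\gamma\sqrt n)\le\omega M$.

Under \eqref{eq:acc}, we have $\ip{F(x^k)}s\ge\|F(x^k)\|_1-\varepsilon/2\ge\|F(x^k)\|/2$. Hence $\ip{T(x^k)}s\ge\|T(x^k)\|/2\ge\varepsilon/4$. By \eqref{eq:P}, $\ip{T(z^k)}s\ge\varepsilon/4-\gamma n=\varepsilon/8$, and so $\Delta\le-\omega\alpha$.

Averaging over $\hat g^k$, the expected increment is at most $-\frac34\omega\alpha+\frac14\omega\alpha=-\omega\alpha/2$. Let $\tau$ be the first $k$ with $\|F(x^k)\|<\varepsilon$. Summing up to $\min\{\tau,K\}$ gives $\E\min\{\tau,K\}\le2R^2/(\omega\alpha)$ for every $K$. Letting $K\to\infty$ proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
By Theorem~\ref{thm:gen}, success probability $1/2$ requires $K\ge M^\theta/(2C)$. For (i), take $\theta=1/2$ and $\log M=(R/C)^{1/2}$, respectively $\log M=(R/C)^{2/9}$. For (ii), the lower bound holds for every $\theta<1$ once $C\log^2M\le\log^3M$. For the upper bound, apply Theorem~\ref{thm:upper} with $\sigma=0$ and $\varepsilon=1$. The method is then deterministic, takes two rounds per iteration, and needs $O(M\log^{12}M)$ rounds.
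\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Babichenko and Rubinstein(2017)]{babichenko}
Y.~Babichenko and A.~Rubinstein. Communication complexity of approximate Nash equilibria. In \emph{STOC}, 2017.
\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Choudhury and Loizou(2025)]{choudhury}
S.~Choudhury and N.~Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. In \emph{NeurIPS}, 2025.
\bibitem[Crawshaw and Liu(2025)]{crawshaw25}
M.~Crawshaw and M.~Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.
\bibitem[Crawshaw et~al.(2022)]{crawshaw22}
M.~Crawshaw, M.~Liu, F.~Orabona, W.~Zhang, and Z.~Zhuang. Robustness to unbounded smoothness of generalized SignSGD. In \emph{NeurIPS}, 2022.
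\bibitem[Greenberg and Loizou(2026)]{greenberg}
E.~Greenberg and N.~Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.
\bibitem[Hart and Mansour(2010)]{hart10}
S.~Hart and Y.~Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior}, 69, 2010.
\bibitem[Hart and Mas-Colell(2003)]{hart03}
S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{American Economic Review}, 93, 2003.
\bibitem[Hirsch et~al.(1989)]{hirsch}
M.~Hirsch, C.~Papadimitriou, and S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.
\bibitem[Hsieh et~al.(2020)]{hsieh20}
Y.-G.~Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. In \emph{NeurIPS}, 2020.
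\bibitem[Hsieh et~al.(2021)]{hsieh21}
Y.-G.~Hsieh, K.~Antonakopoulos, and P.~Mertikopoulos. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. In \emph{COLT}, 2021.
\bibitem[Hsieh et~al.(2022)]{hsieh22}
Y.-G.~Hsieh, K.~Antonakopoulos, V.~Cevher, and P.~Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. arXiv:2206.06015, 2022.
\bibitem[Huang et~al.(2024)]{huang}
Y.~Huang, X.~Li, Y.~Shen, N.~He, and J.~Xu. Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. arXiv:2406.02939, 2024.
\bibitem[Kakutani(1948)]{kakutani}
S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49, 1948.
\bibitem[Oikonomidis et~al.(2026)]{source}
K.~Oikonomidis, J.~Quan, M.~Schuurmans, and P.~Patrinos. Stochastic extragradient methods beyond Lipschitz continuity. arXiv preprint, November 2026.
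\bibitem[Quan et~al.(2026)]{quan}
J.~Quan, K.~Oikonomidis, A.~Bodard, and P.~Patrinos. Dual-space preconditioning for variational inequalities and root-finding problems. arXiv:2611.13916, 2026.
\bibitem[Rubinstein(2016)]{rubinstein}
A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem[Rudomanov et~al.(2026)]{rudomanov}
M.~Rudomanov, I.~Fomin, A.~Gasnikov, and F.~Stonyakin. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.
\bibitem[Vankov et~al.(2024)]{vankov}
D.~Vankov, A.~Nedich, and L.~Sankar. Generalized smooth variational inequalities: Methods with adaptive stepsizes. In \emph{ICML}, 2024.
\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
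\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In \emph{ICLR}, 2020.
\end{thebibliography}

\end{document}
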